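# Iterative Hard Thresholding with Step Size at Most One: Sharp Conditions in terms of Restricted Isometry Constants of All Orders

Claude

*Autonomous unpublished manuscript*

**Abstract**  We determine which conditions $\delta_k<\delta$ force iterative hard thresholding, with a fixed step size $0<\mu\le1$, to recover all $s$-sparse vectors. No order $k$ is enough when $\delta>\mu(1-\delta^2)$. Otherwise we find the critical order explicitly, up to an additive one. For $\mu=1$, it exceeds the asymptotic critical order of basis pursuit by $2\delta s$. At order $2s$ and for arbitrary $s$-sparse initial vectors, we obtain the best constants for every $s$, namely $\sqrt2-1$ for $\mu=1$ and $(\sqrt{97}-7)/6$ for $\mu=3/4$. The sufficient conditions give geometric convergence and tolerate sparsity defects and measurement errors. With one more nonzero entry, the counterexamples start from zero. The proofs view the algorithm as an alternating minimization, which reduces its analysis to cycles of length two.

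## 1 Introduction

We consider the following method for recovering an $s$-sparse vector $\mathbf x\in\mathbb C^N$ from $\mathbf y=A\mathbf x\in\mathbb C^m$.

**Iterative Hard Thresholding:** given a step size $0<\mu\le1$ and an $s$-sparse $\mathbf x^0$, set
$$\mathbf x^{n+1}=H_s\big(\mathbf x^n+\mu A^*(\mathbf y-A\mathbf x^n)\big),\tag{IHT$_\mu$}$$
where $H_s$ retains $s$ entries of largest modulus, ties being broken arbitrarily.

For $\mu=1$, Foucart [5] gave two sufficient conditions, $\delta_{3s}<1/2$ and $\delta_{2s}<1/4$. He also showed how to pass from one order to another, and proposed ranking conditions $\delta_k<\delta$ by the ratio $k/\delta^2$. This leads one to ask for the set of all valid pairs $(k,\delta)$.

For basis pursuit, the answer for large $s$ is due to Cai and Zhang [2] and to Zhang and Li [11]. The critical value of $k/s$ is
$$t_{\rm BP}(\delta):=\frac{4\delta}{1+\delta}\quad(\delta\le 1/2),\qquad t_{\rm BP}(\delta):=\frac1{1-\delta^2}\quad(\delta\ge1/2).$$
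We prove that the critical value for (IHT$_\mu$) is
$$t_\mu(\delta):=t_{\rm BP}(\delta)+2\mu\delta\,\max\Big\{1,\frac1{\mu^2(1+\delta)^2}\Big\}\tag{1}$$
as long as
$$\delta\le\mu(1-\delta^2),\tag{2}$$
and that it is infinite when (2) fails.

In particular, for $\mu=1$ and a fixed $t>0$, set
$$\delta^*(t):=\begin{cases}\big(t-6+\sqrt{t^2-4t+36}\big)/4,& t\le 7/3,\\ \text{the root in $(0,1)$ of } 2\delta+1/(1-\delta^2)=t,& 7/3\le t\le(3\sqrt5-1)/2,\\ (\sqrt5-1)/2,& t\ge(3\sqrt5-1)/2\approx2.854.\end{cases}$$
If $\delta<\delta^*(t)$, then $\delta_{\lceil ts\rceil}\le\delta$ guarantees recovery for all large $s$ (Theorem 1). If $\delta>\delta^*(t)$, then for all large $s$ it does not, even from $\mathbf x^0=0$ (Theorem 3). Step sizes $\mu>1$ are not treated.

## 2 Restricted Isometry Constants

**Definition 1.** The restricted isometry constant of order $k$ of $A$ is
$$\delta_k=\max_{|I|\le k}\|A_I^*A_I-\mathrm{Id}\|_{2\to2}.$$

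One iteration involves up to $3s$ indices, so we need to apply $\delta_k$ to vectors with more than $k$ nonzero entries. A crude way to do this is to average, as in [5, Proposition 1]. All vector norms are Euclidean.

**Lemma 1.** *If $k\ge2$ and $\mathbf u,\mathbf v$ are $n$-sparse, then*
$$|\langle(\mathrm{Id}-A^*A)\mathbf u,\mathbf v\rangle|\le\delta_k\max\{1,n/\lfloor k/2\rfloor\}\,\|\mathbf u\|\|\mathbf v\|.$$

*Proof.* Put $j=\lfloor k/2\rfloor$. Only the case $j<n\le N$ needs proof. If $I$ is a uniformly random $j$-subset of an $n$-set supporting $\mathbf u$, then $\mathbf u=(n/j)\mathbb E\mathbf u_I$ and $\mathbb E\|\mathbf u_I\|\le\sqrt{j/n}\,\|\mathbf u\|$. Decompose $\mathbf v$ in the same way, independently, and apply Definition 1 to each pair of pieces. □

The next estimate is more precise. Its first step follows the idea of the sparse representation of a polytope in [2].

**Lemma 2.** *Let $\mathbf u$ be supported in $V$, and let $\mathbf w=(\mathrm{Id}-A^*A)\mathbf u$. For $i\in V$, let $p_i,\pi_i\in[0,1]$, with $p_i>0$ whenever $u_i\ne0$. If*
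$$\sum_{i\in V}\big(p_i+\pi_i(1-p_i)\big)\le k-1,\tag{3}$$
*then*
$$\sum_{i\in V}\pi_i|w_i|^2\le\delta_k^2\sum_{i:\,u_i\ne0}\Big(\pi_i+\frac{1-\pi_i}{p_i}\Big)|u_i|^2.\tag{4}$$

*Proof.* Suppose first that $\pi$ is the indicator of a set $B$ and that the sum in (3) is at most $k$. The polytope $\{\xi\in[0,1]^{V\setminus B}:\sum\xi_i\le k-|B|\}$ has integer vertices. Hence there is a random set $I\subseteq V\setminus B$ with $|I|\le k-|B|$ and $\mathbb P(i\in I)=p_i$. Let $\tilde{\mathbf u}$ have entries $u_i$ on $B$, $u_i/p_i$ on $I$, and zero elsewhere. Since $\mathbb E\tilde{\mathbf u}=\mathbf u$, we have
$$\|\mathbf w_B\|^2\le\mathbb E\|((\mathrm{Id}-A^*A)\tilde{\mathbf u})_B\|^2\le\delta_k^2\,\mathbb E\|\tilde{\mathbf u}\|^2,$$
which is (4).

In general, $\pi$ lies in a section of the cube $[0,1]^V$ on which the sum in (3) is constant. A vertex of this section has at most one fractional coordinate, and rounding that coordinate changes the sum by at most one. Thus $\pi$ is a convex combination of indicators covered by the first case. Both sides of (4) are affine in $\pi$, so the result follows. □

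From now on, $0<\delta<1$ and $0<\mu\le 1$, and we write
$$G=\mu A^*A,\quad \beta=\mu(1+\delta),\quad\nu=\min\{1,\beta\},\quad\ell=\frac\delta{1+\delta},\quad c=\mu\delta=\ell\beta,$$
$$K=\frac{\delta^2}{1-\delta^2},\qquad L=\mu^2(1-\delta^2)=\mu^2-c^2 .$$
Then $t_\mu(\delta)=t_{\rm BP}(\delta)+2\ell\max\{\beta,1/\beta\}$, a continuous and strictly increasing function of $\delta$. Condition (2) is equivalent to each of
$$K\le L,\qquad \delta/(1-\delta)\le\beta,\qquad\ell(2+1/\beta)\le1.\tag{5}$$

## 3 Sufficient Conditions

This section states the recovery results and reduces them to a property of two-cycles. For $\mu=1$, the bound on $\delta_{3s}$ was raised from $1/\sqrt8$ [1] to $1/2$ [5], then to $1/\sqrt3$ [6], and finally to $(\sqrt5-1)/2$ by Zhao and Luo [12]. The following theorem reaches the last constant at an order close to $2.854s$.

**Theorem 1.** *Suppose that (2) holds and that $A\in\mathbb C^{m\times N}$ satisfies*
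$$\delta_k<\delta\qquad\text{for some integer }k\ge t_\mu(\delta)\,s+1.$$
*Then (IHT$_\mu$) with $\mathbf y=A\mathbf x$ converges to $\mathbf x$ for all $s$-sparse $\mathbf x$ and $\mathbf x^0$.*

*For arbitrary $\mathbf x\in\mathbb C^N$ and $\mathbf y=A\mathbf x+\mathbf e$, with $S$ indexing $s$ entries of $\mathbf x$ of largest modulus, one has*
$$\|\mathbf x^n-\mathbf x_S\|\le C\rho^n\|\mathbf x^0-\mathbf x_S\|+C\|A\mathbf x_{\overline S}+\mathbf e\|,\qquad n\ge0,\tag{6}$$
*where $C$ and $\rho<1$ depend only on $\delta_k$, $\delta$ and $\mu$.*

At order $2s$, the best earlier condition we know for $\mu=1$ is Xie's $\delta_{2s}<(\sqrt5-1)/(2\sqrt3)\approx0.3568$ [10]. For $\mu=3/4$, Garg and Khandekar [7] obtained $\delta_{2s}<1/3$. At this order we can remove the additive one from Theorem 1.

**Theorem 2.** *Let $2/3\le\mu\le1$, and let $\delta$ be the positive root of $\mu\delta^2+(1+\mu)\delta=1$. For every $s\ge1$, the conclusions of Theorem 1 hold with $k=2s$ if $\delta_{2s}<\delta$. This condition is*
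$$\delta_{2s}<\sqrt2-1\approx0.4142\quad(\mu=1),\qquad\delta_{2s}<\frac{\sqrt{97}-7}6\approx0.4748\quad(\mu=3/4).$$

*Remark 1.* For $\mu=1$, the function $t_1(\delta)/\delta^2$ decreases on the range (2). By Theorems 1 and 3, the best asymptotic value of the ratio $k/(s\delta^2)$ used in [5] is therefore $3+2\sqrt5\approx7.47$. It is reached at an order strictly between $2s$ and $3s$.

When the step size is small enough for $\|\mathbf y-A\mathbf x^n\|$ to decrease, one can argue by excluding spurious fixed points, as Cartis and Thompson [3] do. Our hypotheses do not provide this decrease. We use instead a decreasing function of two consecutive iterates. The idea comes from the period-two theorem for symmetric threshold networks [8, 9].

**Definition 2.** Let $\mathbf x$ be supported in $S$, with $|S|=s$. An *approximate two-cycle* consists of sets $T,T'$ of size $s$, vectors $\mathbf z,\mathbf z',\mathbf r,\mathbf r'$ supported in $T,T',\overline{T'},\overline T$ respectively, and numbers $\tau,\tau'$ such that
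$$\max_i|r_i|\le\tau\le\min_{i\in T'}|z'_i|,\qquad\max_i|r'_i|\le\tau'\le\min_{i\in T}|z_i|.$$
We put $V=S\cup T\cup T'$ and
$$\mathbf u=\mathbf x-\mathbf z,\quad\mathbf u'=\mathbf x-\mathbf z',\quad\mathbf g=\mathbf z'-\mathbf z+\mathbf r,\quad\mathbf g'=\mathbf z-\mathbf z'+\mathbf r'.$$
Its *defect* is $\eta=\|(G\mathbf u-\mathbf g)_V\|+\|(G\mathbf u'-\mathbf g')_V\|$.

A true cycle $\mathbf z\to\mathbf z'\to\mathbf z$ has defect zero, with $\mathbf r,\mathbf r'$ the parts discarded by $H_s$.

**Proposition 1.** *Under the hypotheses of either theorem, every approximate two-cycle satisfies $\|\mathbf u\|+\|\mathbf u'\|\le C\eta$.*

Here and below, $C$ denotes constants depending only on $\delta_k,\delta,\mu$. Since $t_\mu(\delta)\ge2\delta$, we have $\lfloor k/2\rfloor\ge\delta s$ in both theorems. Lemma 1 therefore gives
$$\|A_V\|_{2\to2}\le2\quad\text{whenever }|V|\le3s,\tag{7}$$
$$|\langle(\mathrm{Id}-G)\mathbf z,\mathbf z'\rangle|\le(1-\mu+\mu\delta_k/\delta)\|\mathbf z\|\|\mathbf z'\|\quad\text{for $s$-sparse }\mathbf z,\mathbf z'.\tag{8}$$

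*Proof (Theorems 1 and 2, assuming Proposition 1).* After absorbing $A\mathbf x_{\overline S}$ into $\mathbf e$, we may suppose that $\mathbf x=\mathbf x_S$. Let $\mathbf q(\mathbf z)=\mathbf z+\mu A^*(\mathbf y-A\mathbf z)$. With $\mathbf u=\mathbf x-\mathbf z$ and $\mathbf u'=\mathbf x-\mathbf z'$, define
$$F(\mathbf z,\mathbf z')=\|\mathbf u\|^2+\|\mathbf u'\|^2-2\Re\langle(\mathrm{Id}-G)\mathbf u,\mathbf u'\rangle+2\mu\Re\langle\mathbf e,A(\mathbf u+\mathbf u')\rangle.$$
This function is symmetric, and $F(\mathbf z,\mathbf z')-\|\mathbf q(\mathbf z)-\mathbf z'\|^2$ does not depend on $\mathbf z'$. Thus $\mathbf x^{n+1}$ minimizes $F(\mathbf x^n,\cdot)$ over $s$-sparse vectors. With $F_n=F(\mathbf x^n,\mathbf x^{n+1})$ and $\mathbf q=\mathbf q(\mathbf x^{n+1})$, we obtain
$$\Delta_n:=F_n-F_{n+1}=\|\mathbf q-\mathbf x^n\|^2-\|\mathbf q-\mathbf x^{n+2}\|^2\ge0.$$
The factor in (8) is less than one, so $F$ is bounded below on pairs of $s$-sparse vectors. Hence $\Delta_n\to0$.

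Let $T$ be an $s$-set supporting $\mathbf x^n$, and let $T',T''$ be the sets selected when forming $\mathbf x^{n+1},\mathbf x^{n+2}$. Put $\tau'=\min_{T''}|q_i|$. Since $|T\setminus T''|=|T''\setminus T|$,
$$\Delta_n=\|\mathbf q_T-\mathbf x^n\|^2+\sum_{i\in T\triangle T''}\big||q_i|^2-\tau'^2\big|\ge\|\mathbf q_T-\mathbf x^n\|^2+\sum_{i\in T\triangle T''}(|q_i|-\tau')^2.$$
Form $\tilde{\mathbf q}$ from $\mathbf q$ by changing the moduli on $T\triangle T''$ to $\tau'$ and keeping the phases (any phase will do at a zero entry). Then
$$\mathbf z=\tilde{\mathbf q}_T,\quad\mathbf r'=\tilde{\mathbf q}_{\overline T},\quad\mathbf z'=\mathbf x^{n+1},\quad\mathbf r=\mathbf q(\mathbf x^n)-\mathbf x^{n+1},\quad\tau=\min_{T'}|z_i'|$$
define an approximate two-cycle, with $\|\tilde{\mathbf q}-\mathbf q\|\le\sqrt{\Delta_n}$ and $\|\mathbf z-\mathbf x^n\|\le2\sqrt{\Delta_n}$. Moreover,
$$\mathbf g-G\mathbf u=\mu A^*\mathbf e+(\mathrm{Id}-G)(\mathbf x^n-\mathbf z),\qquad\mathbf g'-G\mathbf u'=\mu A^*\mathbf e+\tilde{\mathbf q}-\mathbf q.$$
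By (7), the defect is at most $C(\sqrt{\Delta_n}+\|\mathbf e\|)$. Proposition 1 now yields
$$\|\mathbf x-\mathbf x^n\|^2+\|\mathbf x-\mathbf x^{n+1}\|^2\le C(\Delta_n+\|\mathbf e\|^2).\tag{9}$$

Using (7) again, we get $|F_n|\le C_1(\Delta_n+\|\mathbf e\|^2)$ for some $C_1>1$. Since $F_n$ decreases and $\Delta_n\to0$, this implies $F_n\ge-C_1\|\mathbf e\|^2$ for all $n$. It also implies $F_{n+1}\le\rho^2F_n+\|\mathbf e\|^2$, where $\rho^2=1-1/C_1$. Consequently,
$$\Delta_n\le\rho^{2n}F_0+2C_1\|\mathbf e\|^2.$$
Finally, $F_0\le F(\mathbf x^0,\mathbf x)\le C(\|\mathbf x-\mathbf x^0\|^2+\|\mathbf e\|^2)$. Substituting in (9) proves (6). □

## 4 Approximate Two-Cycles

We now prove Proposition 1 under the hypotheses of Theorem 1. The additional argument for Theorem 2 is in the Appendix.

In each case we construct a real quadratic form $\Phi=\sum_{i\in V}\Phi_i(u_i,u_i',g_i,g_i')$, with coefficients bounded in terms of $\delta$ and $\mu$, such that
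$$\Phi(\mathbf u,\mathbf u',G\mathbf u,G\mathbf u')\ge C^{-1}(\|\mathbf u\|^2+\|\mathbf u'\|^2),\tag{10}$$
$$\Phi(\mathbf u,\mathbf u',\mathbf g,\mathbf g')\le0.\tag{11}$$
This is enough. With $U=\|\mathbf u\|+\|\mathbf u'\|$, subtracting (11) from (10) and using (7) gives $U^2\le C\eta(U+\eta)$, hence $U\le C\eta$.

The set $V$ is partitioned into $S\cap T\cap T'$ and the six sets
$$W=S\setminus(T\cup T'),\qquad E=(S\cap T)\setminus T',\qquad E'=(S\cap T')\setminus T,$$
$$O=(T\cap T')\setminus S,\qquad D=T\setminus(S\cup T'),\qquad D'=T'\setminus(S\cup T).$$
Since $|S\setminus T|=|T\setminus S|$ and $|S\setminus T'|=|T'\setminus S|$, we have
$$|W|-|O|=|D|-|E'|=|D'|-|E|,\tag{12}$$
$$\|\mathbf r_S\|^2+\|\mathbf r'_S\|^2\le\|\mathbf z'_{\overline S}\|^2+\|\mathbf z_{\overline S}\|^2.\tag{13}$$

We omit the index $i$ in coordinatewise formulas. Given weights $\pi,\gamma\ge0$, let
$$Q=Q(u,g)=\mu^2\gamma|u|^2-\pi|g-\mu u|^2,\qquad Q'=Q(u',g').$$
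Put $v=(u+u')/2$, $d=(u-u')/2$ and $r_\pm=(r\pm r')/2$, and define
$$Q^+=Q\big(v,(g+g')/2\big),\qquad Q^-=Q\big(d,(g-g')/2\big).$$
The parallelogram law gives $Q+Q'=2Q^++2Q^-$.

**Lemma 3.** *For an approximate two-cycle and $0<\gamma<\pi$, set $\kappa=(1/\gamma-1/\pi)^{-1}$. At every index,*
$$Q^\pm\le\kappa|r_\pm|^2,\qquad\text{hence}\quad Q+Q'\le\kappa(|r|^2+|r'|^2).$$
*On $O$, one has in addition $Q+Q'\le-\mu^2(\pi-\gamma)(|z|^2+|z'|^2)$.*

*Proof.* Definition 2 gives
$$Q^+=\mu^2\gamma|v|^2-\pi|r_+-\mu v|^2,\qquad Q^-=\mu^2\gamma|d|^2-\pi|r_-+(2-\mu)d|^2.$$
By Cauchy–Schwarz, $\gamma|a|^2\le\pi|b\pm a|^2+\kappa|b|^2$ for all $a,b\in\mathbb C$. Since $2-\mu\ge\mu$, the first claim follows. For the second, note that on $O$ we have $r_\pm=0$ and $2|v|^2+2|d|^2=|z|^2+|z'|^2$. □

For the *standard weights* $\pi=1$, $\gamma=\delta^2$, the two constants in Lemma 3 are $\kappa=K$ and $\mu^2(\pi-\gamma)=L$.

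**Case 1: $|V|\le k$.** Take $\Phi=\sum_V(Q+Q')$ with the standard weights. Definition 1 gives (10) with constant $\mu^2(\delta^2-\delta_k^2)$. On $D$ we have $u=-z$, $u'=0$ and $g'=z$, so
$$Q+Q'\le(c^2-1)|z|^2\le-L|z|^2.$$
The set $D'$ is symmetric. With Lemma 3 on $S$ and $O$, this gives
$$\Phi\le K(\|\mathbf r_S\|^2+\|\mathbf r_S'\|^2)-L(\|\mathbf z_{\overline S}\|^2+\|\mathbf z'_{\overline S}\|^2).$$
Inequality (11) follows from (5) and (13).

**Case 2: $\delta\le1/2$.** Here $\lambda:=\ell(2+1/\nu)\le1$, by (5) and $\ell\le1/3$. Equivalently, $\delta(1+1/\nu)\le1$. We apply Lemma 2 to $\mathbf u$ with the following parameters, which all lie in $[0,1]$.

| set | $p_i$ | $\pi_i$ | $p_i+\pi_i(1-p_i)$ |
|---|---|---|---|
| $S$ | $\ell(1+1/\nu)$ | $\ell/(1-p_i)$ | $\lambda$ |
| $O$ | $\ell$ | $\delta(1+1/\nu)$ | $\lambda$ |
| $D$ | $c$ | $0$ | $\ell\beta$ |
| $D'$ | $0$ | $c+\ell\nu$ | $\ell(\beta+\nu)$ |

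For $\mathbf u'$, we exchange $D$ and $D'$. Since $|D|,|D'|\le s-|O|$, the sum in (3) is at most
$$s\big(\lambda+\max\{\lambda,\ell(2\beta+\nu)\}\big)=s\big(4\ell+2\ell\max\{\beta,1/\beta\}\big)=t_\mu(\delta)s\le k-1.$$
Let $\gamma_i=\delta^2(\pi_i+(1-\pi_i)/p_i)$, with $\gamma_i=0$ when $p_i=0$. Take $\Phi=\sum_V(Q+Q')$, using the weights of $\mathbf u$ in $Q$ and those of $\mathbf u'$ in $Q'$. Lemma 2 gives (10).

On $S$ we find $\gamma=\delta/(1+1/\nu)$ and $1/\gamma-1/\pi=1/(\ell\nu)$. Hence $Q+Q'\le\ell\nu(|r|^2+|r'|^2)$ there. On $O$ we find $\mu^2(\pi-\gamma)=\ell\beta^2/\nu\ge\ell\nu$. On $D$,
$$Q+Q'=c|z|^2-(c+\ell\nu)|z|^2=-\ell\nu|z|^2,$$
and symmetrically on $D'$. Thus (11) again follows from (13).

**Case 3: $\delta>1/2$ and $|V|>k$.** Now (5) gives $\beta>1$, so $t_\mu(\delta)=1+K+2c$. We have $K>1/3$, $c>1/3$ and $\mu>1-c>0$. Therefore
$$K+2c>1,\qquad k>2s,\qquad1-L\le2c.\tag{14}$$
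Let $I'\subseteq D'$ index the $k-|S\cup T|$ largest entries of $\mathbf z'_{D'}$ in modulus. Let $I\subseteq D$ likewise index the $k-|S\cup T'|$ largest entries of $\mathbf z_D$. These sets exist because $|V|>k$. With the standard weights, take
$$\Phi=\sum_{S\cup T\cup I'}Q+\sum_{S\cup T'\cup I}Q'+2(1-c)\sum_VJ,\qquad J=\beta|u-u'|^2-\Re\big((g-g')\overline{(u-u')}\big).$$
The first two sums run over sets of size $k$. The third is nonnegative at $(\mathbf u,\mathbf u',G\mathbf u,G\mathbf u')$, because $\mathbf u-\mathbf u'$ is $2s$-sparse. This proves (10).

For the approximate two-cycle,
$$J=-(2-\beta)|z'-z|^2-\Re\big((r-r')\overline{(z'-z)}\big).$$
Thus $J\le0$ on $W$ and on $T\cap T'$. On $E$ we have $r'=0$, and $1-c\le2-\beta$ gives $2(1-c)J\le|r|^2/2$. On $D$, put $h=r-(1-\mu)z$. Then
$$Q+2(1-c)J=c^2|z|^2-|h|^2-2(1-c)^2|z|^2+2(1-c)\Re(h\bar z)\le(2c-1)|z|^2,$$
while $Q'=-|z|^2$. The symmetric statements hold on $E'$ and $D'$.

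Since $|I'|\ge k-2s\ge(K+2c-1)s\ge(2c-1)|D'|$, the total contribution of $D'$ is at most
$$\big(2c-1-|I'|/|D'|\big)\|\mathbf z'_{D'}\|^2\le\big((2c-1)|D'|-|I'|\big)\tau^2.$$
Using Lemma 3 on $S$ and $O$, we obtain $\Phi\le\Gamma\tau^2+\Gamma'\tau'^2$, where
$$\Gamma=K|S\setminus T'|+|E|/2-L|O|+(2c-1)|D'|-|I'|$$
and $\Gamma'$ is the symmetric expression. Substitute $|I'|=k-s-|D|-|O|$ and $|D'|+|O|=|S\setminus T'|$. By (12) and (14),
$$\Gamma\le(K+2c)|S\setminus T'|+|E'|+s-k\le(1+K+2c)s-k\le0,$$
where the second step uses $|S\setminus T'|+|E'|\le s$. Likewise $\Gamma'\le0$, which proves (11). □

## 5 Counterexamples

This section shows that the preceding conditions cannot be relaxed. As in the examples for basis pursuit in [2, 4], our Gram matrices come from rank-one perturbations of a multiple of the identity. The case $\mu=1$, $k=3s$ confirms the optimality of $(\sqrt5-1)/2$ conjectured in [12].

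**Theorem 3.** *Let $0<\mu\le1$, $0<\delta<1$ and $k,s\ge1$. Suppose that*
$$\delta>\mu(1-\delta^2)\qquad\text{or}\qquad k<t_\mu(\delta)\,s.$$

*(a) There are a real matrix $A$ with $\delta_k<\delta$ and real $s$-sparse vectors $\mathbf x,\mathbf x^0$ such that (IHT$_\mu$) with $\mathbf y=A\mathbf x$ never meets a tie and does not converge to $\mathbf x$.*

*(b) At sparsity level $s+1$, the same conclusion holds with $\mathbf x^0=0$.*

*Remark 2.* The root in Theorem 2 satisfies $t_\mu(\delta)=2$. It therefore cannot be increased for any $s$. Any fixed larger constant also fails from $\mathbf x^0=0$ once $s$ is large.

*Remark 3.* The matrices below are square. Taking a direct sum with any wide matrix satisfying $\delta_k<\delta$, and extending the vectors by zero, gives examples with $m<N$.

*Proof.* The hypothesis persists when $\delta$ is slightly decreased. It thus suffices to obtain $\delta_k\le\delta$ in (a), and $\delta_k\le\delta+O(\varepsilon)$ with arbitrarily small $\varepsilon$ in (b). We specify a positive definite matrix $G$ and take $A=(G/\mu)^{1/2}$. For
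$$G=\beta\,\mathrm{Id}-\frac\theta s\,\mathbf v\mathbf v^{\mathsf T},\qquad\theta>0,$$
we have $\delta_k\le\delta$ as soon as
$$\theta\|\mathbf v_I\|^2/s\le2c\qquad\text{for all }|I|\le k.\tag{15}$$

*A fixed point.* Suppose that (2) fails or that $\beta\le1$. By (5) and the hypothesis,
$$\min\{k/s,2\}<2\ell(2+1/\beta).$$
Take two blocks $S,Z_0$ of size $s$, and set
$$\mathbf v=\mathbf 1,\qquad\mathbf x=a\mathbf 1_S,\qquad\theta=\beta/(a+1),\qquad1<a<1+1/\beta.$$
Then $G$ is positive definite, and (15) holds when $a$ is close to $1+1/\beta$. At $\mathbf z=-b\mathbf 1_{Z_0}$, the entries of $\mathbf z+G(\mathbf x-\mathbf z)$ are
$$\beta a-\theta(a+b)\ \text{ on }S,\qquad-\big((1-\beta)b+\theta(a+b)\big)\ \text{ on }Z_0.\tag{16}$$
For $b=1$, they equal $\beta(a-1)\in(0,1)$ and $-1$. Hence $\mathbf z^\circ=-\mathbf 1_{Z_0}$ is a fixed point. While $Z_0$ is selected, each step multiplies $b-1$ by $\vartheta=1-\theta a\in(-1,1)$.

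*A two-cycle.* In the remaining case, $\beta>1$ and $k<t_\mu(\delta)s$. Put $\sigma=\max\{1,\delta/(1-\delta)\}$, so that
$$t_\mu(\delta)=2\ell\sigma(\sigma+1)+2c+1-\sigma^2.$$
Take three blocks $S,Z_0,Z_1$ of size $s$, and set
$$\mathbf v=\sigma\mathbf 1_S+\mathbf 1_{Z_0\cup Z_1},\qquad\mathbf x=a\mathbf 1_S,\qquad\theta=1/(\sigma a+1),$$
with $a$ slightly smaller than $(\sigma+1)/\beta$. For $|I|\le k$,
$$\|\mathbf v_I\|^2/s\le k/s+\sigma^2-1<2\ell\sigma(\sigma+1)+2c.$$
The right-hand side is the limit of $2c/\theta$ as $a\to(\sigma+1)/\beta$, so (15) holds. Positive definiteness amounts to $\sigma^2+2<\beta(\sigma a+1)$, which holds for such $a$ because $\sigma+\beta>2$.

At $\mathbf z^\circ=-\mathbf 1_{Z_0}$, the vector to be thresholded has entries $\beta a-\sigma$ on $S$, $\beta-2$ on $Z_0$, and $-1$ on $Z_1$. The first two values have modulus less than one. By symmetry, the iterates alternate between $-\mathbf 1_{Z_0}$ and $-\mathbf 1_{Z_1}$. For an amplitude $b$ near one, each step multiplies $b-1$ by $\vartheta=\theta\in(0,1)$. This proves (a).

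*Starting from zero.* In either example, let $\mathbf f=(\mathrm{Id}-G)\mathbf z^\circ$ and
$$\widetilde G=\begin{pmatrix}G&\varepsilon\mathbf f\\\varepsilon\mathbf f^{\mathsf T}&\nu\end{pmatrix},\qquad\widetilde{\mathbf x}=\begin{pmatrix}\mathbf x\\1/\varepsilon\end{pmatrix}.$$
For small $\varepsilon>0$, this matrix is positive definite. Since $\mu(1-\delta)\le\nu\le\beta$, it gives $\delta_k\le\delta+O(\varepsilon)$.

Write the iterates as $(\mathbf z^n,(1-\xi_n)/\varepsilon)$, so that $\mathbf z^0=0$ and $\xi_0=1$. On the original coordinates, the vector to be thresholded is
$$\hat{\mathbf z}^n+G(\mathbf x-\hat{\mathbf z}^n),\qquad\hat{\mathbf z}^n=\mathbf z^n+\xi_n\mathbf z^\circ.$$
In particular, $\hat{\mathbf z}^0=\mathbf z^\circ$. Whenever the last coordinate is selected,
$$\xi_{n+1}=(1-\nu)\xi_n-\varepsilon^2\langle\mathbf f,\mathbf x-\mathbf z^n\rangle.$$

We check by induction that each step selects the last coordinate together with the block selected in (a), and that the entries of $\mathbf z^n$ have modulus at most $3+1/\nu$. As long as this holds, $\xi_n=(1-\nu)^n+O(\varepsilon^2)$ uniformly in $n\ge1$. The last entry before thresholding is then at least $\nu/\varepsilon-O(\varepsilon)$, so it is selected. Let $b_n$ be the amplitude of $\mathbf z^n$.

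If $\beta>1$, then $\xi_n=O(\varepsilon^2)$ for $n\ge1$. We have $b_1=1$ and $b_{n+1}-1=\vartheta(b_n-1)+O(\varepsilon^2)$. Hence $b_n=1+O(\varepsilon^2)$ uniformly, and the strict comparisons in (a) persist.

If $\beta\le1$, we are in the fixed-point example with $0<\vartheta<1$. The numbers $\hat b_n=b_n+\xi_n$ satisfy $\hat b_0=1$ and $\hat b_{n+1}-1=\vartheta(\hat b_n-1)+\xi_{n+1}$. Therefore
$$1-O(\varepsilon^2)\le\hat b_n\le1/\beta+O(\varepsilon^2).$$
For all such $b$, the entries (16) are strictly larger in modulus on $Z_0$ than on $S$. Indeed, the value on $S$ decreases with $b$ and always exceeds the negative value on $Z_0$, whose modulus increases with $b$.

The induction closes in both cases for small $\varepsilon$. No index of $S$ is ever selected, which proves (b). □

## Appendix: Proof of Proposition 1 at Order $2s$

Under the hypotheses of Theorem 2, we have $\delta\le1/2$, $c=1-2\ell$ and $\beta=(1-\delta)/\delta\ge1$. Thus (5) holds, and
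$$\ell\le1/3,\qquad K\le1/3,\qquad c\le1/2,\qquad\omega:=(1-\ell)/c\in[1,2].$$
We keep the notation of Section 4, use the standard weights, and again establish (10) and (11).

Let $j$ be the common value in (12). Counting gives $|V|=2s+j-|S\cap T\cap T'|$. If $j\le0$, Case 1 applies. Otherwise choose $B_0\subseteq W$, $B_1\subseteq D$ and $B_2\subseteq D'$, each of size $j$, and let $R$ be the rest of $V$. Removing any one of these three blocks from $V$ leaves at most $2s$ indices.

With $\mathbf v=(\mathbf u+\mathbf u')/2$ and $\mathbf w=\mu\mathbf v-(\mathbf g+\mathbf g')/2$, define the vectors
$$X=\tfrac\beta2\mathbf v_{B_0},\quad Y=2\mathbf v_{B_1},\quad Z=2\mathbf v_{B_2},\quad P_\pm=c\mathbf v_R\pm\mathbf w_R,\quad\mathbf b=\mathbf w_R+\ell X+\tfrac{1-\ell}2(Y+Z).$$
They satisfy
$$c\mathbf v+\mathbf b=P_++3\ell X+(1-\tfrac{3\ell}2)(Y+Z),\qquad c\mathbf v-\mathbf b=P_-+\ell X-\tfrac\ell2(Y+Z).$$
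Expanding shows that every Hermitian form $\phi$ obeys the identity
$$\begin{aligned}\phi(c\mathbf v+\mathbf b)-\phi(c\mathbf v-\mathbf b)={}&\tfrac{3\ell}2\big[\phi(P_++X+Y)+\phi(P_++X+Z)\big]+(1-3\ell)\phi(P_++Y+Z)\\&-\tfrac12\big[\phi(P_-+\ell(X-Y))+\phi(P_-+\ell(X-Z))\big]\\&-\tfrac{3\ell}2(1-3\ell)\big[\phi(X-Y)+\phi(X-Z)\big]-2\ell^2\phi(Y-Z).\end{aligned}\tag{17}$$
All the arguments on the right are $2s$-sparse. The sum of their squared norms, weighted by the absolute values of the coefficients, is $2\Xi$, where
$$\Xi=c^2\|\mathbf v_R\|^2+\|\mathbf w_R\|^2+(3\ell-4\ell^2)\|X\|^2+(\tfrac12-\ell^2)(\|Y\|^2+\|Z\|^2).$$
We take
$$\Phi=\Xi-2\Re\langle\mathbf w,\mathbf b\rangle+\omega\sum_{V\setminus B_0}Q^-.$$

To prove (10), replace $\mathbf g,\mathbf g'$ by $G\mathbf u,G\mathbf u'$, so that $\mathbf w=(\mu\mathrm{Id}-G)\mathbf v$. Identity (17), applied to the form of $\mu\mathrm{Id}-G$, gives $4c\Re\langle\mathbf w,\mathbf b\rangle\le2\mu\delta_{2s}\Xi$. The vector $\mathbf d=(\mathbf u-\mathbf u')/2$ is supported in $V\setminus B_0$. Hence
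$$\Phi\ge(1-\delta_{2s}/\delta)\,\Xi+\mu^2(\delta^2-\delta_{2s}^2)\|\mathbf d\|^2.$$
This implies (10), because $\Xi\ge C^{-1}\|\mathbf v\|^2$.

To prove (11), we return to the approximate two-cycle and split the indices into three groups.

*The three blocks.* On $B_0$ we have $w=2(1-\ell)X-r_+$, so
$$\Phi_i=-\ell|X|^2+2\ell\Re(r_+\overline X)\le\ell|r_+|^2\le\ell(\tau^2+\tau'^2)/2.$$
On $D$, put $h=r-(2-\mu)z$. Then $v=-z/2$, $w=-(h+2z)/2$, and
$$4Q^-=c^2|z|^2-|h|^2\le2c\big(c|z|^2+\Re(h\bar z)\big).$$
On $B_1$, where $Y=-z$, the terms in $h$ cancel and we obtain
$$\Phi_i\le\big(\tfrac12-\ell^2+\tfrac{1-\ell}2(c-2)\big)|z|^2=-\ell|z|^2/2\le-\ell\tau'^2/2.$$
Likewise $\Phi_i\le-\ell\tau^2/2$ on $B_2$. The three blocks have equal size, so their total is nonpositive.

*The sets $W\setminus B_0$, $O$ and $S\cap T\cap T'$.* Throughout $R$ we have $\Phi_i=Q^++\omega Q^-$. On these three sets $Q^-\le0$, and Lemma 3 bounds $\Phi_i$ by $K(\tau^2+\tau'^2)/2$, by $-L(\tau^2+\tau'^2)/2$ and by $0$, respectively. Since $|W\setminus B_0|=|O|$ and $K\le L$, the total is nonpositive.

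*The remaining indices.* On $E'$, Lemma 3 gives $\Phi_i\le(1+\omega)K\tau'^2/4\le\tau'^2/4$. On $D\setminus B_1$,
$$4\Phi_i\le3c^2|z|^2-|h+2z|^2-|h|^2\le(3/4-2)|z|^2\le-\tau'^2.$$
These two sets have the same size by (12), so their total is nonpositive. The same holds for $E$ and $D'\setminus B_2$. This proves (11). □
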